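\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PFS}{\mathrm{PFS}}

\begin{document}
\parskip=6pt
\title{Stochastically Constrained Best Arm Identification with\\ Optimal Posterior Convergence and Optimal Large Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of the best feasible arm among finitely many arms with normal objective and constraint measures. The optimal rate of posterior convergence for this problem is known as an almost sure limit. We design an anytime algorithm that attains this rate without instance-dependent tuning, and prove that it is optimal in two further senses among all algorithms that attain the rate. At almost every instance with a feasible arm, its probability of missing the rate by a small fixed margin has the best possible exponent. At every instance, its probability of selecting a wrong arm has the best possible exponent, if an inconclusive output of vanishing probability is allowed; this allowance cannot be removed in general. We also express the second exponent through the gaps, up to constants free of the numbers of arms and constraints, and find the exact worst-case trade-off between posterior convergence and false selection.
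\end{abstract}

\section{Introduction}

Best arm identification (BAI) asks an agent to sample finitely many noisy alternatives and then name the one with the highest mean. Applications often add side conditions: a dose should be effective and also safe, and a service design should be profitable and also meet a delay target. Each pull then returns a vector, and the agent looks for the best objective mean among the arms whose other means respect given limits. This is best feasible arm identification (BFAI).

\citet{yang2025} proposed a top-two Thompson sampling algorithm for this problem, BFAI-TS, which plays its leading arm with probability $\beta$. Their main theorem (Theorem 4.2 there) states that, with probability one, no algorithm drives the posterior probability of false selection to zero at an exponential rate above a constant $\Gamma^*=\Gamma_{\beta^*}$, and that BFAI-TS attains $\Gamma^*$ when $\beta$ equals an instance-dependent value $\beta^*$.

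An almost sure limit leaves two questions open for an agent with a fixed budget. How likely is the posterior to fall behind the promised rate? And how large is the actual probability of false selection (PFS)? Algorithms with the same limit can differ greatly on both counts.

In this paper, we strengthen the theorem so that it addresses both questions. Call a consistent algorithm \emph{rate-optimal} if it attains $\Gamma^*$ at every instance. We give a rate-optimal algorithm based on block voting, BFAI-BV, and prove the following.
\begin{enumerate}
\item For levels $g$ in an interval below $\Gamma^*$, and at almost every instance with a feasible arm, its realized posterior rate after $n$ rounds is at most $g$ with probability $e^{-nJ(g)+o(n)}$. No rate-optimal algorithm has a larger exponent than $J(g)$.
\item At every instance, it selects a wrong answer with probability $e^{-n\Lambda+o(n)}$, and no rate-optimal algorithm has a larger exponent than $\Lambda$. The algorithm may report that the data are inconclusive, which almost surely happens only finitely often. Without this option, $\Lambda$ can be attained at any one instance but in general not at all instances together.
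\item The exponent $\Lambda$ is of the order $1/H$ for an explicit function $H$ of the gaps.
\item With $k$ arms, posterior rate $\rho\Gamma^*$ and PFS exponent $\kappa\Gamma^*$ can be guaranteed together at all instances if and only if $\max(\rho,\kappa)+(k-1)\kappa\le1$.
\end{enumerate}
We also show that BFAI-TS can miss $J$ and $\Lambda$ by an unbounded factor, even when it is given $\beta^*$.

\textbf{Related literature.} Posterior convergence rates for BAI and top-two sampling were introduced by \citet{russo2020}. The parameter $\beta$ has since been removed by \citet{qinyou} for normal BAI, and by \citet{bian2025} for linear BFAI with one constraint and bounded parameters. We therefore do not claim tuning-free attainment of $\Gamma^*$ as new. Those results do not determine the exponents $J$ and $\Lambda$. \citet{lardy2025} solve a fixed-confidence version of BFAI. Optimal static allocations and their first-order conditions go back to \citet{glynn2004} and, with constraints, to \citet{hunter2013}.

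The closest work is \citet{liwan2026}, on unconstrained procedures whose sampling ratios converge to a prescribed allocation. Their Lemma 1 bounds the PFS exponent by the weighted divergence that defines our $\Lambda$. They show that a zero exponent is forced exactly when the infimum of this divergence vanishes, for example when inferior arms tie, and that uniform exploration restores exponential decay. Our converse for $\Lambda$ is their bound in the constrained model. Beyond the question of positivity, we attain the bound itself at all instances with one algorithm, determine its size, and obtain the optimal large deviations of the posterior rate.

Weighted divergences of this kind appear earlier in \citet{komiyama2022}, who also introduced the delayed use of stored samples. \citet{komiyama2025} attain one half of the resulting minimax bound. Our block-and-vote mechanism is adapted from these two papers, and the factor $1/2$ for forced selection below is theirs in substance. Inconclusive outputs are a familiar way to raise error exponents in hypothesis testing \citep{lalitha2016,kartik2019}. \citet{degenne2023} showed that uniform sampling is worst-case optimal for a positivity test, which is the analogue of the endpoint $\rho=\kappa=1/k$ of our trade-off. The main new ingredients here are two facts about the optimal allocation: a global stability bound (Lemma \ref{lem:stab}), and a comparison showing that, near the true instance, fluctuating data harm the posterior no more than steady data of the same likelihood (Lemma \ref{lem:mix}).

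\section{Problem Formulation}

There are $k\ge2$ arms, $m\ge1$ constraints and $d=m+1$ measures. A pull of arm $i$ returns a vector with independent coordinates $\mathcal N(\mu_{ij},\sigma_{ij}^2)$, $j=0,\dots,m$, independently of other pulls. The variances are positive and known. Measure $0$ is the objective. Arm $i$ is feasible if $\mu_i$ lies in $F=\{x\in\mathbb R^d:x_j\le\gamma_j,\ 1\le j\le m\}$.

Write $\|x\|_i^2=\sum_jx_j^2/\sigma_{ij}^2$ and $z^+=\max(z,0)$. For an array of means $\lambda$, let $v_i(\lambda)$ be the $\|\cdot\|_i$-distance from $\lambda_i$ to the boundary of $F$, with a negative sign if $\lambda_i\in F$. It is $1$-Lipschitz in $\lambda_i$. Define
\begin{align*}
\Theta_0&=\{\lambda:v_i(\lambda)>0\text{ for all }i\},\\
\Theta_a&=\{\lambda:v_a(\lambda)<0,\text{ and each }i\ne a\text{ has }v_i(\lambda)>0\text{ or }\lambda_{i0}<\lambda_{a0}\},\qquad 1\le a\le k.
\end{align*}
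These sets are open and disjoint, and their union $\Theta$ has full Lebesgue measure. An \emph{instance} is a point of $\Theta$. Its answer is $I^*(\lambda)=a$ for $\lambda\in\Theta_a$, where $0$ means that no arm is feasible. All instances of \citet{yang2025} are included.

An algorithm may be randomized and may depend on the budget $n$. It pulls every arm at least once and outputs $\hat I_n\in\{0,\dots,k\}\cup\{\bot\}$, where $\bot$ means inconclusive. It is \emph{consistent} if $\PP_\mu(\hat I_n=I^*(\mu))\to1$ for every $\mu\in\Theta$, and \emph{forced} if it never outputs $\bot$. We put
\[
\PFS_n(\mu)=\PP_\mu\big(\hat I_n\notin\{I^*(\mu),\bot\}\big).
\]
Let $N_n=(N_{n,i})_i$ be the sample counts and $\hat\mu_n$ the sample means after $n$ rounds. With non-informative priors, the posterior is $\Pi_n=\bigotimes_{i,j}\mathcal N(\hat\mu_{n,ij},\sigma_{ij}^2/N_{n,i})$. Set
\[
P_{n,a}=\Pi_n(\Theta_a),\qquad L_n=-\log(1-P_{n,I^*(\mu)}),
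\]
where $\mu$ is the true instance. Thus $L_n/n$ is the realized rate of posterior convergence.

For $\alpha\in[0,\infty)^k$ and $\lambda\in\Theta_a$, let
\[
D(\alpha;\lambda,\theta)=\frac12\sum_i\alpha_i\|\lambda_i-\theta_i\|_i^2,\qquad
\Gamma(\alpha,\lambda)=\inf_{\theta\notin\Theta_a}D(\alpha;\lambda,\theta).
\]
Writing $v_i=v_i(\lambda)$, we have $2\Gamma(\alpha,\lambda)=\min_i\alpha_iv_i^2$ if $a=0$, and otherwise
\begin{equation}\label{eq:Gamma}
2\Gamma(\alpha,\lambda)=\min\Big\{\alpha_av_a^2,\ \min_{i\ne a}F_i(\alpha)\Big\},\qquad
F_i(\alpha)=\frac{\Delta_i^2}{\sigma_{a0}^2/\alpha_a+\sigma_{i0}^2/\alpha_i}+\alpha_i(v_i^+)^2,
\end{equation}
where $\Delta_i=(\lambda_{a0}-\lambda_{i0})^+$ and the fraction is $0$ if $\alpha_a\alpha_i=0$. Let $\Gamma^*(\lambda)$ be the maximum of $\Gamma(\cdot,\lambda)$ over the probability simplex $\Omega$. This is the rate $\Gamma_{\beta^*}$ of \citet{yang2025}. The maximizer $\alpha^*(\lambda)$ is unique and continuous on $\Theta$ (Lemma \ref{lem:alloc}). A consistent algorithm is \emph{rate-optimal} if $L_n/n\to\Gamma^*(\mu)$ in probability for every $\mu\in\Theta$.

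\section{BFAI-BV Algorithm}

A natural approach is to track $\alpha^*(\hat\mu_n)$. Its rare failures are hard to control, because samples already taken cannot be reassigned when the estimate moves. BFAI-BV instead samples in blocks and accounts for each block after seeing it.

Each arm holds the mean $x_i$ of its latest block and a credit $c_i$, initially the length of that block. The credits are spent in the proportions $w(x)$ until one runs out, and the amount spent is cast as a vote for $I^*(x)$. An arm without credit receives the next block. The \emph{target rule} $w:\Theta\to\Omega$ may be any Borel map. All samples enter the posterior.

\begin{algorithm}[h]
\caption{BFAI-BV Algorithm}
\begin{algorithmic}
\REQUIRE target rule $w$, thresholds $\omega_n\in[1/2,1)$
\STATE Set $V_a\leftarrow0$ for $a=0,\dots,k$
\FOR{stage $s=0,1,2,\dots$}
\FOR{$p=1,\dots,k2^s$}
\STATE Let $i=p$ if $p\le k$; otherwise let $i$ be the smallest index with $c_i=0$
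\STATE Pull arm $i$ for $2^s$ rounds, set $x_i$ to the mean of these samples, and set $c_i\leftarrow2^s$
\IF{$p\ge k$}
\STATE $\tau\leftarrow\min\{c_j/w_j(x):w_j(x)>0\}$
\STATE $c\leftarrow c-\tau w(x)$ and $V_{I^*(x)}\leftarrow V_{I^*(x)}+\tau$
\ENDIF
\ENDFOR
\ENDFOR
\ENSURE when stopped after any round $n\ge k$: the answer $a$ with $V_a>\omega_n\sum_bV_b$, or $\bot$ if there is none
\end{algorithmic}
\end{algorithm}

Unless stated otherwise, $w=\alpha^*$ and $\omega_n=\max\{1/2,\,1-1/\log n\}$. Neither choice depends on the instance, and the sampling rule does not use the budget. Evaluating $\alpha^*$ is a concave maximization over $\Omega$, and it is needed at most $4\sqrt{kn}$ times in $n$ rounds.

\section{Theoretical Results}

We begin with the sample allocations and a finite-sample bound, for a general target rule. Put $u_n=4\sqrt{kn}$ and
\[
\Lambda_w(\mu)=\inf_{\lambda\in\Theta:\ I^*(\lambda)\ne I^*(\mu)}D(w(\lambda);\lambda,\mu),\qquad
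\Psi_n(r)=\exp\Big(-\Big[\Big(\sqrt{r(n-u_n)^+}-\sqrt{du_n/2}\Big)^+\Big]^2\Big).
\]
For fixed $r\ge0$ we have $\Psi_n(r)=\exp(-nr+O(n^{3/4}))$.

\begin{theorem}\label{thm:basic}
Run BFAI-BV with target rule $w$ on $\mu\in\Theta$.
\begin{enumerate}
\item With probability 1, the following hold. If $n(1-\omega_n)\to\infty$, then $\hat I_n=I^*(\mu)$ for all large $n$. If $w$ is continuous at $\mu$, then $N_n/n\to w(\mu)$ and $L_n/n\to\Gamma(w(\mu),\mu)$.
\item For every $n\ge k$,
\[
\PFS_n(\mu)\le\Psi_n\big(\omega_n\Lambda_w(\mu)\big),\qquad
\PP_\mu\big(\hat I_n\ne I^*(\mu)\big)\le\Psi_n\big((1-\omega_n)\Lambda_w(\mu)\big).
\]
\end{enumerate}
\end{theorem}

The main result needs a few definitions. Let $K(\lambda,\mu)=D(\alpha^*(\lambda);\lambda,\mu)$. This is the cost per round, under $\mu$, of making a rate-optimal algorithm see data that look like $\lambda$. Define
\begin{align*}
\Lambda(\mu)&=\inf\{K(\lambda,\mu):\lambda\in\Theta,\ I^*(\lambda)\ne I^*(\mu)\},\\
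J(g,\mu)&=\inf\{K(\lambda,\mu):\lambda\in\Theta,\ I^*(\lambda)\ne I^*(\mu)\text{ or }\Gamma^*(\lambda)\le g\}.
\end{align*}
Call $\mu$ \emph{separated} if it has a feasible arm, no arm lies on the boundary of $F$, and the feasible arms have distinct objective means. Call it \emph{smooth} if, in addition, $\alpha^*$ is twice continuously differentiable near $\mu$. By \eqref{eq:Gamma} and the Tarski--Seidenberg theorem, $\alpha^*$ is semialgebraic. A semialgebraic map on an open set is $C^2$ outside a relatively closed set of lower dimension \citep[Chapter 6]{coste2000}. Hence almost every instance with a feasible arm is smooth.

\begin{theorem}\label{thm:main}
The following hold for every $\mu\in\Theta$.
\begin{enumerate}
\item Every algorithm satisfies $\limsup_nL_n/n\le\Gamma^*(\mu)$ with probability 1. BFAI-BV is rate-optimal, and it satisfies $L_n/n\to\Gamma^*(\mu)$ with probability 1.
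\item For $0<g<\Gamma^*(\mu)$, every rate-optimal algorithm satisfies
\begin{equation}\label{eq:Jupper}
\limsup_{n\to\infty}-\frac1n\log\PP_\mu\big(1-P_{n,I^*(\mu)}\ge e^{-ng}\big)\le J(g,\mu).
\end{equation}
If $\mu$ is separated, this probability decays exponentially under BFAI-BV for every such $g$. If $\mu$ is smooth, there is $g_0\in(0,\Gamma^*(\mu))$ such that BFAI-BV attains the bound:
\begin{equation}\label{eq:Jexact}
\lim_{n\to\infty}-\frac1n\log\PP_\mu\big(1-P_{n,I^*(\mu)}\ge e^{-ng}\big)=J(g,\mu)\qquad\text{for all }g\in[g_0,\Gamma^*(\mu)).
\end{equation}
\item Every rate-optimal algorithm satisfies
\begin{equation}\label{eq:Lupper}
\limsup_{n\to\infty}-\frac1n\log\PFS_n(\mu)\le\Lambda(\mu),
\end{equation}
and BFAI-BV attains the bound: $\lim_n-\frac1n\log\PFS_n(\mu)=\Lambda(\mu)$.
\end{enumerate}
\end{theorem}

Part 1 is the optimal-rate statement of \citet{yang2025}, without knowledge of $\beta^*$. Part 2 refines this law of large numbers to an optimal large deviation estimate. It concerns the sampling rule alone, so the output $\bot$ plays no role in it. For $g\ge g_0$, its converse uses rate-optimality only at instances near $\mu$.

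In part 3, Theorem \ref{thm:basic} bounds the probability of $\bot$ by $\exp(-(\Lambda(\mu)-o(1))n/\log n)$. There are two ways to make the algorithm forced. Replacing $\bot$ by a fixed answer $a$ keeps the exponent $\Lambda$ on all of $\Theta_a$. So $\Lambda(\mu)$ is also exactly the best exponent at $\mu$ among forced rate-optimal algorithms. Taking $\omega_n=1/2$ and replacing $\bot$ by any answer gives exponent at least $\Lambda/2$ at all instances. Proposition \ref{prop:forced} shows that some loss is unavoidable in general.

Next we determine the size of $\Lambda$. Suppose $\mu$ has $q\ge1$ feasible arms $f_1,\dots,f_q$, with objective means $y_1\ge\dots\ge y_q$, and put $y_{q+1}=-\infty$. Let $\bar\sigma=\max_i\sigma_{i0}$ and $R=\bar\sigma/\min_i\sigma_{i0}$. Define
\begin{gather*}
h_i(y,\mu)=\Big(\frac{((y-\mu_{i0})^+)^2}{\sigma_{i0}^2}+(v_i(\mu)^+)^2\Big)^{1/2},\qquad
\delta=\min\Big\{\min_i|v_i(\mu)|,\ \min_{s<q}\frac{y_s-y_{s+1}}{\bar\sigma}\Big\},\\
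H_s=\sum_{i\notin\{f_1,\dots,f_{s+1}\}}h_i(y_{s+1},\mu)^{-2},\qquad
H=\max\Big\{\delta^{-2},\ \max_{1\le s\le q}\frac{H_s}{s}\Big\}.
\end{gather*}
Here $f_{q+1}$ is omitted from the list, and $H=\infty$ if $\delta=0$. The quantity $H_s$ is the sum of inverse squared gaps after the $s$ best feasible arms are deleted.

\begin{theorem}\label{thm:size}
For every instance with a feasible arm, and all $k$ and $m$,
\[
\frac{1}{2000R^3H}\le\Lambda(\mu)\le\frac{R^2}{2H}.
\]
\end{theorem}

The constants are not optimized. For such instances, $\Lambda(\mu)>0$ exactly when $\mu$ is separated. Since $J\le\Lambda$, separation is also necessary for the exponential decay in part 2 of Theorem \ref{thm:main}.

Thus a small gap between two poor arms limits every rate-optimal algorithm. The last theorem states exactly how much posterior rate must be given up to avoid this.

\begin{theorem}\label{thm:front}
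Let $\rho,\kappa\ge0$. There is a consistent algorithm satisfying
\[
L_n/n\ge\rho\,\Gamma^*(\mu)-o_{\PP}(1)\quad\text{and}\quad\liminf_{n\to\infty}-\frac1n\log\PFS_n(\mu)\ge\kappa\,\Gamma^*(\mu)\qquad\text{for all }\mu\in\Theta
\]
if and only if $\max(\rho,\kappa)+(k-1)\kappa\le1$. In that case the algorithm can be taken forced and anytime.
\end{theorem}

\section{Examples}

The examples in this section are analytical. The propositions are proved in Appendix \ref{app:ex}.

\textbf{Equally spaced arms.} Experiment 1 of \citet{yang2025} has $R=1$ and $\delta=0.08/0.7$. Its constraint violations and objective gaps form two arithmetic progressions, so $H\le\pi^2/(3\delta^2)$, while $\Gamma^*\le\delta^2/2$. Hence $\Lambda/\Gamma^*$ stays above an absolute constant however far the progressions are extended. If instead the worst feasible arm is moved towards a tie with its neighbour, then $\Lambda\to0$ while $\Gamma^*$ stays bounded away from zero.

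\textbf{Comparison with BFAI-TS.} For $t>0$, let $S_t$ multiply all objective means and all differences $\lambda_{ij}-\gamma_j$ by $t$. This map preserves each $\Theta_a$, and
\begin{equation}\label{eq:scale}
\alpha^*(S_t\lambda)=\alpha^*(\lambda),\qquad\Gamma^*(S_t\lambda)=t^2\Gamma^*(\lambda),\qquad K(S_t\lambda,S_t\mu)=t^2K(\lambda,\mu).
\end{equation}

\begin{proposition}\label{prop:ts}
Let $\mu$ be separated with at least two feasible arms. Run BFAI-TS with $\beta\in(0,1)$ and a fixed initial sample size, and select by the posterior means or by the largest $P_{n,a}$. Then $\PFS_n(\mu)$ and $\PP_\mu(P_{n,I^*(\mu)}\le1/2)$ are both at least $\beta^ne^{-O(\sqrt n)}$.
\end{proposition}

Along $S_t\mu$ the value $\beta^*$ is constant, so both exponents of BFAI-TS are at most $\log(1/\beta^*)$. The optimal exponents $\Lambda(S_t\mu)$ and $J(t^2g,S_t\mu)$ grow like $t^2$.

\textbf{Forced selection.} Two arms suffice to show that part 3 of Theorem \ref{thm:main} needs the output $\bot$.

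\begin{proposition}\label{prop:forced}
Let $k=2$, $m=1$, $\gamma_1=0$, and let all variances be $1$. Consider
\[
\mu=\big((2,-1/\sqrt2),(0,-1)\big),\qquad\mu'=\big((2,\sqrt2),(0,-1)\big).
\]
Every forced rate-optimal algorithm has $\liminf_n-\frac1n\log\PFS_n\le\frac{18}{19}\Lambda$ at $\mu$ or at $\mu'$.
\end{proposition}

\section{Conclusion}

We have extended the optimality theorem for posterior convergence in BFAI to the probabilities of the events on which an algorithm fails. One anytime algorithm attains the optimal posterior rate and, among rate-optimal algorithms, the best exponents for slightly missing that rate and for selecting a wrong answer. Two questions remain open. We do not know the optimal exponent in \eqref{eq:Jupper} for levels below $g_0$ or at separated instances that are not smooth. The largest fraction of $\Lambda$ that forced rate-optimal algorithms can guarantee in all BFAI problems lies between $1/2$ and $18/19$, and we have not determined it.

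\appendix
\section{Preliminaries}

\subsection{Notations}
We realize the samples of each arm as one infinite i.i.d.\ sequence, read in order whatever the budget. For arrays of means, $|\lambda-\theta|=\max_i\|\lambda_i-\theta_i\|_i$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The function $\sqrt{D(\alpha;\cdot,\cdot)}$ satisfies the triangle inequality. By \eqref{eq:Gamma}, $\Gamma$ is jointly continuous, and it is concave, nondecreasing and positively homogeneous in $\alpha$. The gap $h_i(y,\lambda)$ is the distance from $\lambda_i$ to $\{x\in F:x_0\ge y\}$, so it is $1$-Lipschitz in $\lambda_i$ and nondecreasing in $y$.

\subsection{Important Lemmas}

The first two lemmas are standard; we include proofs of the forms we need.

\begin{lemma}\label{lem:post}
Let $\mu\in\Theta_a$ and $G_n=\inf_{\theta\notin\Theta_a}D(N_n;\hat\mu_n,\theta)$. Then $|\sqrt{L_n}-\sqrt{G_n}|$ is bounded by a constant depending only on $k$ and $m$. Under any algorithm, $L_n/n-\Gamma(N_n/n,\mu)\to0$ with probability 1.
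\end{lemma}

\begin{proof}
For $a\ne0$, the complement of $\Theta_a$ is the union of the sets $\{\theta_{aj}\ge\gamma_j\}$, $j\ge1$, and $\{\theta_i\in F,\ \theta_{i0}\ge\theta_{a0}\}$, $i\ne a$. For $a=0$, it is the union of the sets $\{\theta_i\in F\}$. Each of these at most $k+m$ sets is an intersection of at most $d$ half-spaces involving disjoint coordinates. Its posterior probability is therefore a product $\prod_l\bar\Phi(z_l)$, and the infimum of $D(N_n;\hat\mu_n,\cdot)$ over it is $\frac12\sum_l(z_l^+)^2$. (This computation also gives \eqref{eq:Gamma}.) Since $(2\pi)^{-1/2}e^{-(z^++1)^2/2}\le\bar\Phi(z)\le e^{-(z^+)^2/2}$,
\[
(2\pi)^{-d/2}\exp\big(-(\sqrt{G_n}+\sqrt{d/2})^2\big)\le1-P_{n,a}\le(k+m)e^{-G_n}.
\]
This proves the first claim. Next, $|\sqrt{G_n}-\sqrt{\Gamma(N_n,\mu)}|\le\sqrt{D(N_n;\hat\mu_n,\mu)}$. If $\bar X_{i,l}$ is the mean of the first $l$ samples of arm $i$, normal tails and the Borel--Cantelli lemma give $\max_{l\le n}l\|\bar X_{i,l}-\mu_i\|_i^2=O(\log n)$ almost surely. The second claim follows.
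\end{proof}

\begin{lemma}\label{lem:com}
Let $\mathbb Q$ be the law of an $n$-round experiment whose round $t$ uses means $\lambda^{(t)}$, taken deterministically from a fixed finite set. Let $I_t$ be the arm pulled and $\mathcal D_n=\frac12\sum_{t\le n}\|\lambda^{(t)}_{I_t}-\mu_{I_t}\|_{I_t}^2$. For each $c>0$ there is $C$, independent of $n$, such that
\[
\mathbb Q(E\cap\{\mathcal D_n\le nr\})\ge c\quad\Longrightarrow\quad\PP_\mu(E)\ge\tfrac c2e^{-nr-C\sqrt n}
\]
for all events $E$ of the experiment and all $r$.
\end{lemma}

\begin{proof}
Under $\mathbb Q$, $\log(d\mathbb Q/d\PP_\mu)=\mathcal D_n+M_n$, where $M_n$ is a centered martingale with variance $2\mathbb E_{\mathbb Q}\mathcal D_n=O(n)$. Choose $C$ with $\mathbb Q(M_n>C\sqrt n)\le c/2$, and integrate $e^{-\mathcal D_n-M_n}$ over $E\cap\{\mathcal D_n\le nr,\ M_n\le C\sqrt n\}$.
\end{proof}

\begin{lemma}\label{lem:alloc}
The maximizer $\alpha^*(\lambda)$ is unique, has positive coordinates, and is continuous on $\Theta$. For $\lambda\in\Theta_a$, put $\nu=\alpha^*(\lambda)/(2\Gamma^*(\lambda))$ and $v_i=v_i(\lambda)$. Let $y=\lambda_{a0}$ if $a\ne0$ and $y=-\infty$ if $a=0$.
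\begin{enumerate}
\item[(i)] For $i\ne a$, we have $1\le\sqrt{\nu_i}\,h_i(y,\lambda)\le2R$ and $\nu_i(v_i^+)^2\le1$. Moreover $F_i(\nu)=1$ if $a\ne0$, and $\nu_i=v_i^{-2}$ if $a=0$.
\item[(ii)] If $a\ne0$, then $\nu_a\ge v_a^{-2}$. If this is strict, then $\nu_a\le R\sum_{i\ne a}\nu_i$ and some $\Delta_i$ is positive.
\item[(iii)] If $i\ne a$ is feasible under $\lambda$, then $\nu_i\le R\nu_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity, maximizers correspond to minimizers $\nu$ of $\sum_i\nu_i$ subject to $2\Gamma(\nu,\lambda)\ge1$. The case $a=0$ is immediate, so let $a\ne0$. The constraints force all $\nu_i>0$. Also $F_i(\nu)=1$ for $i\ne a$, since otherwise $\nu_i$ could be reduced.

If $\nu$ and $\nu'$ are minimizers, so is their midpoint, and $F_i=1$ at all three points. If $\Delta_i=0$, this gives $\nu_i=\nu_i'$. If $\Delta_i>0$, the fraction in $F_i$ is strictly concave except along rays. Then $(\nu_a,\nu_i)$ and $(\nu_a',\nu_i')$ are proportional, and hence equal by homogeneity. Since the sums agree, $\nu=\nu'$. A unique maximizer of a jointly continuous function over a compact set is continuous in the parameter.

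Let $p_i=(\sigma_{i0}^2/\nu_i)/(\sigma_{a0}^2/\nu_a+\sigma_{i0}^2/\nu_i)$. Then
\begin{equation}\label{eq:kkt}
\frac1{\nu_i}=\frac{p_i\Delta_i^2}{\sigma_{i0}^2}+(v_i^+)^2,\qquad
\psi_i:=\frac{\partial F_i/\partial\nu_a}{\partial F_i/\partial\nu_i}=\frac{(1-p_i)^2\Delta_i^2/\sigma_{a0}^2}{p_i^2\Delta_i^2/\sigma_{i0}^2+(v_i^+)^2}\le\Big(\frac{\sigma_{a0}\nu_i}{\sigma_{i0}\nu_a}\Big)^2,
\end{equation}
with equality if $v_i\le0$. Changing $\nu_a$ by $\epsilon$ while keeping every $F_i=1$ changes the total by $\epsilon(1-\sum_i\psi_i)+o(\epsilon)$. Hence $\sum_i\psi_i\le1$, with equality if $\nu_a>v_a^{-2}$. This proves (ii) and (iii).

The first identity in \eqref{eq:kkt} gives $(v_i^+)^2\le1/\nu_i\le h_i(y,\lambda)^2$. It also shows that the denominator of $\psi_i$ is at most $1/\nu_i$, so $\psi_i\le1$ yields $(1-p_i)\Delta_i/\sigma_{i0}\le R/\sqrt{\nu_i}$. Finally,
\[
h_i(y,\lambda)\le\big(p_i^2\Delta_i^2/\sigma_{i0}^2+(v_i^+)^2\big)^{1/2}+(1-p_i)\Delta_i/\sigma_{i0}\le(1+R)/\sqrt{\nu_i}.\qedhere
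\]
\end{proof}

\section{Proof of Theorem \ref{thm:basic}}

Let $x^{(l)}$ and $\tau_l$ be the array and the weight of the $l$th vote. Each $x^{(l)}$ is one of countably many arrays of block means, each of which has a density. So all $x^{(l)}$ lie in $\Theta$ almost surely, and the algorithm is well defined. Sums over $l$ below run over the votes cast by round $n$, and $V=\sum_l\tau_l$.

Stage $s$ uses $k4^s$ samples. If round $n\ge k$ belongs to stage $S$, then $n\ge k4^{S-1}$, so $\sum_{s\le S}k2^s\le u_n$. Thus the number $b_n$ of blocks started is deterministic and at most $u_n$. At any time, at most $k2^s$ samples of stage $s$ are unspent, including those of an unfinished block, because each arm has at most one block of that stage that is not fully spent. Therefore
\begin{equation}\label{eq:count}
N_n\ge\sum_l\tau_lw(x^{(l)})\ \text{ coordinatewise},\qquad n-u_n\le V\le n.
\end{equation}

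Let block $p$, truncated at round $n$ if unfinished, have arm $i_p$, length $n_p$ and mean $\xi_p$. Put
\[
Y_n=\frac12\sum_{p\le b_n}n_p\|\xi_p-\mu_{i_p}\|_{i_p}^2.
\]
The lengths are deterministic and each arm is chosen before its block is drawn. The standardized block errors are therefore independent standard normal vectors, and $2Y_n$ is chi-square with $db_n$ degrees of freedom. Gaussian concentration gives $\PP(\sqrt{2Y_n}\ge\sqrt{db_n}+t)\le e^{-t^2/2}$ for $t\geq0$, so
\begin{equation}\label{eq:tail}
\PP_\mu\big(Y_n\ge r(n-u_n)^+\big)\le\Psi_n(r).
\end{equation}
The credit spent from a block never exceeds its length. Hence
\begin{equation}\label{eq:key}
\sum_l\tau_lD(w(x^{(l)});x^{(l)},\mu)\le Y_n.
\end{equation}

By \eqref{eq:key}, $Y_n$ is at least $\Lambda_w(\mu)$ times the total weight of wrong votes. This weight is at least $\omega_nV$ on a false selection, and at least $(1-\omega_n)V$ whenever $\hat I_n\ne I^*(\mu)$. Part 2 follows from \eqref{eq:count} and \eqref{eq:tail}.

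By the Borel--Cantelli lemma, the standardized errors of the $k2^s$ complete blocks of stage $s$ are almost surely $O(\sqrt s)$, uniformly within the stage. Votes in stage $s$ use only blocks of that stage, so $x^{(l)}\to\mu$. The total weight of wrong votes is therefore finite, which gives the first claim of part 1. If $w$ is continuous at $\mu$, then \eqref{eq:count} gives $N_n/n\to w(\mu)$, and Lemma \ref{lem:post} gives the limit of $L_n/n$. \qed

\section{Proof of Theorem \ref{thm:main}}

We use two lemmas, which are proved at the end of this section. The first shows that a distant instance cannot be cheap to imitate, even though its optimal allocation may nearly ignore some arms.

\begin{lemma}\label{lem:stab}
Let $\mu$ be separated. For $\lambda\in\Theta$, put $T=1/(2\Gamma^*(\lambda))$ and $Z=2TK(\lambda,\mu)$. Then
\[
T\le500R^3(1+Z)H,
\]
and $Z\ge1$ if $I^*(\lambda)\ne I^*(\mu)$. Moreover, $K(\lambda,\mu)\to0$ implies $\lambda\to\mu$.
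\end{lemma}

The second lemma replaces a fluctuating sequence of votes by a single instance. For a finitely supported probability measure $\pi$ on $\Theta$, define its cost, allocation and pooled mean by
\[
r(\pi)=\int K(\lambda,\mu)\,d\pi,\qquad\bar\alpha=\int\alpha^*(\lambda)\,d\pi,\qquad\bar x_i=\frac1{\bar\alpha_i}\int\alpha_i^*(\lambda)\lambda_i\,d\pi.
\]

\begin{lemma}\label{lem:mix}
If $\mu$ is separated, then $(\bar\alpha,\bar x)\to(\alpha^*(\mu),\mu)$ as $r(\pi)\to0$. If $\mu$ is smooth, then for every $\pi$ with $r(\pi)$ small enough there is $\tilde x\in\Theta$ with
\[
K(\tilde x,\mu)\le r(\pi)\qquad\text{and}\qquad\Gamma^*(\tilde x)\le\Gamma(\bar\alpha,\bar x).
\]
\end{lemma}

\subsection{Proof of the Theorem}

Part 1 follows from Lemma \ref{lem:post}, Theorem \ref{thm:basic} and the continuity of $\alpha^*$. Write $a=I^*(\mu)$.

\emph{Converses.} Consider a rate-optimal algorithm and any $\lambda\in\Theta$. By Lemma \ref{lem:post}, $\Gamma(N_n/n,\lambda)\to\Gamma^*(\lambda)$ in $\PP_\lambda$-probability. Since the maximizer is unique and $\Omega$ is compact, $N_n/n\to\alpha^*(\lambda)$, and so $D(N_n;\lambda,\mu)/n\to K(\lambda,\mu)$, in probability. By Lemma \ref{lem:com},
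\[
\PP_\lambda(E_n)\to1\quad\Longrightarrow\quad\limsup_n-\tfrac1n\log\PP_\mu(E_n)\le K(\lambda,\mu).
\]
Taking $E_n=\{\hat I_n=I^*(\lambda)\}$ with $I^*(\lambda)\ne a$ proves \eqref{eq:Lupper}. Now take $E_n=\{1-P_{n,a}\ge e^{-ng}\}$. Then $\PP_\lambda(E_n)\to1$ if $I^*(\lambda)\ne a$, because $P_{n,a}\to0$ in probability, and also if $I^*(\lambda)=a$ and $\Gamma^*(\lambda)<g$. If $\Gamma^*(\lambda)=g$, use $S_t\lambda$ and let $t\uparrow1$. This proves \eqref{eq:Jupper}.

\emph{Attainment of $\Lambda$.} This follows from part 2 of Theorem \ref{thm:basic}, since $\omega_n\to1$, together with \eqref{eq:Lupper}.

\emph{Attainment of $J$.} Let $\mu$ be separated, and fix a closed ball $B\subset\Theta_a$ centered at $\mu$. By the two lemmas we can choose $r_0>0$ with the following properties. First, $K(\lambda,\mu)\le2r_0$ implies $\lambda\in B$. Second, $r(\pi)\le r_0$ implies that $\bar\alpha\ge\alpha^*(\mu)/2$, that $\bar x$ lies in the concentric ball of half the radius, and, if $\mu$ is smooth, that $\tilde x$ exists.

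Fix $r\in(0,r_0]$ and consider the event $A_n=\{Y_n\le r(n-u_n)\}$ for large $n$. By \eqref{eq:tail}, its complement has probability at most $e^{-nr+o(n)}$. Let $\pi$ put mass $\tau_l/V$ on $x^{(l)}$. On $A_n$, \eqref{eq:count} and \eqref{eq:key} give $r(\pi)\le r$ and $N_n/n=\bar\alpha+O(n^{-1/2})$. If $c_p\le n_p$ denotes the unspent part of block $p$, then
\[
N_{n,i}(\hat\mu_{n,i}-\mu_i)=V\bar\alpha_i(\bar x_i-\mu_i)+\sum_{p:\,i_p=i}c_p(\xi_p-\mu_i).
\]
By the Cauchy--Schwarz inequality, the last sum has norm at most $\sqrt{2u_nY_n}=O(n^{3/4})$. Hence $\hat\mu_n=\bar x+O(n^{-1/4})$. Lemma \ref{lem:post} and the uniform continuity of $\Gamma$ on $\Omega\times B$ now give
\begin{equation}\label{eq:pooled}
L_n/n=\Gamma(\bar\alpha,\bar x)+o(1)\qquad\text{uniformly on }A_n.
\end{equation}
Given $g<\Gamma^*(\mu)$, Lemma \ref{lem:mix} lets us choose $r$ so small that $\Gamma(\bar\alpha,\bar x)\ge(g+\Gamma^*(\mu))/2$ on $A_n$. Then $L_n>ng$ on $A_n$ for large $n$, which proves exponential decay.

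Now let $\mu$ be smooth. With $t=\sqrt{g/\Gamma^*(\mu)}$, \eqref{eq:scale} gives $J(g,\mu)\le K(S_t\mu,\mu)$, which tends to $0$ as $g\uparrow\Gamma^*(\mu)$. Choose $g_0$ such that $J(g,\mu)\le r_0$ for $g\ge g_0$. Fix such a $g<\Gamma^*(\mu)$ and any $r\in(0,J(g,\mu))$. The set $\{\lambda\in\Theta:K(\lambda,\mu)\le r\}$ is a closed subset of $B$, and $\Gamma^*>g$ on it by the definition of $J$. So the minimum $g'$ of $\Gamma^*$ on this set exceeds $g$. By Lemma \ref{lem:mix} and \eqref{eq:pooled}, on $A_n$,
\[
L_n/n\ge\Gamma^*(\tilde x)-o(1)\ge g'-o(1)>g
\]
for large $n$. Thus $\PP_\mu(L_n\le ng)\le e^{-nr+o(n)}$. Letting $r\uparrow J(g,\mu)$ and using \eqref{eq:Jupper} proves \eqref{eq:Jexact}. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Let $a=I^*(\lambda)$, and take $\nu$ and $y$ from Lemma \ref{lem:alloc}. Put $e_i=\|\lambda_i-\mu_i\|_i$, $z_i=\sqrt{\nu_i}e_i$ and $U=(1+Z)H$. Then $T=\sum_i\nu_i$ and $Z=\sum_iz_i^2$. If $\mu\notin\Theta_a$, then $Z=2D(\nu;\lambda,\mu)\ge2\Gamma(\nu,\lambda)=1$.

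Let $s'$ count the arms that are feasible under $\mu$ and have $\mu_{i0}\ge y$. Each such $i\ne a$ has $h_i(y,\mu)=0$, so $z_i\ge\sqrt{\nu_i}h_i(y,\lambda)\ge1$. Hence $s=\max(s',1)$ satisfies $s\le1+Z$, $s\le q$ and $y\ge y_{s+1}$. In particular, $H_s\le sH\le U$. We divide the arms $i\ne a$ into four groups.

\emph{Group 1: arms outside $\{f_1,\dots,f_{s+1}\}$.} These satisfy $h_i(y_{s+1},\mu)\ge\delta$ and
\[
\sqrt{\nu_i}\,h_i(y_{s+1},\mu)\le\sqrt{\nu_i}\,h_i(y,\mu)\le2R+z_i.
\]
Their $\nu_i$ sum to at most $8R^2H_s+2Z\delta^{-2}\le10R^2U$.

\emph{Group 2: remaining arms with $\nu_i\le100R^2\delta^{-2}$.} There are at most $s+1\le2(1+Z)$ of them, so they contribute at most $200R^2U$.

\emph{Group 3: remaining arms with $e_i\ge\delta/5$.} They contribute at most $25Z\delta^{-2}\le25U$.

\emph{Group 4: all other arms.} Such an arm has $v_i(\mu)\le-\delta$ and $e_i<\delta/5$, so it is feasible under $\lambda$. Hence $a\ne0$ and
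\[
0<(y-\lambda_{i0})/\sigma_{i0}=h_i(y,\lambda)\le2R/\sqrt{\nu_i}<\delta/5.
\]
It follows that $|y-\mu_{i0}|<2\bar\sigma\delta/5$. The objective means of the arms feasible under $\mu$ are at least $\bar\sigma\delta$ apart, so the group has at most one arm. If it has one, then $e_a\ge3\delta/5$: either $v_a(\mu)\ge\delta$ while $v_a(\lambda)<0$, or $|\mu_{a0}-\mu_{i0}|\ge\bar\sigma\delta$ while $\lambda_{a0}=y$. By Lemma \ref{lem:alloc}(iii), $\nu_i\le R\nu_a\le RZ/e_a^2\le3RU$.

Altogether $\sum_{i\ne a}\nu_i\le238R^2U$. If $a\ne0$ and $\nu_a=v_a(\lambda)^{-2}$, then $\sqrt{\nu_a}\,\delta\le\sqrt{\nu_a}|v_a(\mu)|\le1+z_a$, so $\nu_a\le2U$. If $\nu_a>v_a(\lambda)^{-2}$, Lemma \ref{lem:alloc}(ii) gives $\nu_a\le238R^3U$. In all cases $T\le500R^3U$. Equivalently,
\begin{equation}\label{eq:Klower}
K(\lambda,\mu)\ge\frac{Z}{1+Z}\cdot\frac1{1000R^3H}.
\end{equation}

Suppose $K(\lambda,\mu)\to0$. Then $Z\to0$, so eventually $a=I^*(\mu)\ne0$. Lemma \ref{lem:alloc}(ii) gives $z_a\ge e_a/(|v_a(\mu)|+e_a)$, so $e_a\to0$ and $y$ stays bounded. For $i\ne a$, Lemma \ref{lem:alloc}(i) gives $z_i\ge e_i/(h_i(y,\mu)+e_i)$, so $e_i\to0$. \qed

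\subsection{Proof of Lemma \ref{lem:mix}}

Let $W=\int K(\lambda,\bar x)\,d\pi$. By the definition of $\bar x$,
\begin{equation}\label{eq:pyth}
\int\alpha_i^*(\lambda)(\lambda_i-\bar x_i)\,d\pi=0\ \text{ for all }i,\qquad\text{and hence}\qquad r(\pi)=D(\bar\alpha;\bar x,\mu)+W.
\end{equation}
By Lemma \ref{lem:stab}, $K(\cdot,\mu)$ is bounded away from zero outside any neighborhood of $\mu$. By Markov's inequality, $\pi$ concentrates at $\mu$ as $r(\pi)\to0$. Therefore $\bar\alpha\to\alpha^*(\mu)$, which has positive coordinates, and \eqref{eq:pyth} gives $\bar x\to\mu$ and $W\to0$.

Now let $\mu$ be smooth. Choose a closed ball $B\subset\Theta_{I^*(\mu)}$ centered at $\mu$ such that $\alpha^*$ is $C^2$ near $B$. On $B$ its coordinates are at least some $c_0>0$. Let $\eta=\inf_{\lambda\in\Theta\setminus B}K(\lambda,\mu)>0$ and $B'=\{x\in B:|x-\mu|^2\le\eta/2\}$. Write $\partial_i\alpha^*$ for the Jacobian with respect to the means of arm $i$. We claim that there is $C_1$ such that, for all $x\in B'$ and \emph{all} $\lambda\in\Theta$,
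\begin{equation}\label{eq:taylor}
\Big\|\alpha^*(\lambda)-\alpha^*(x)-\sum_i\frac{\alpha_i^*(\lambda)}{\alpha_i^*(x)}\,\partial_i\alpha^*(x)(\lambda_i-x_i)\Big\|_{\ell^1}\le C_1K(\lambda,x).
\end{equation}
If $\lambda\in B$, the ratios are $1+O(|\lambda-x|)$. The left side is then $O(|\lambda-x|^2)$ by Taylor's theorem, while $K(\lambda,x)\ge c_0|\lambda-x|^2/2$. If $\lambda\notin B$, the triangle inequality gives $\sqrt{K(\lambda,x)}\ge\sqrt\eta-|x-\mu|/\sqrt2\ge\sqrt\eta/2$. The left side is at most
\[
2+C\sum_i\alpha_i^*(\lambda)\|\lambda_i-x_i\|_i\le2+C\sqrt{2K(\lambda,x)}
\]
for a constant $C$, and this is again $O(K(\lambda,x))$. The claim follows.

For small $r(\pi)$ we have $\bar x\in B'$. Take $x=\bar x$ in \eqref{eq:taylor} and integrate with respect to $\pi$. The linear terms vanish by \eqref{eq:pyth}, so
\[
\|\bar\alpha-\alpha^*(\bar x)\|_{\ell^1}\le C_1W.
\]
Let $t=(1-C_1W/c_0)^{1/2}$, which is positive for small $r(\pi)$, and $\tilde x=S_t\bar x$. Then $\bar\alpha\ge t^2\alpha^*(\bar x)$ coordinatewise, and by \eqref{eq:scale},
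\[
\Gamma(\bar\alpha,\bar x)\ge t^2\Gamma^*(\bar x)=\Gamma^*(\tilde x).
\]
Also $\alpha^*(\tilde x)=\alpha^*(\bar x)$, and $|\tilde x-\bar x|\le C_2W$ for a constant $C_2$, since $B'$ is bounded. Therefore
\[
K(\tilde x,\mu)\le D(\bar\alpha;\bar x,\mu)+W\Big(\tfrac12C_1|\bar x-\mu|^2+C_2|\bar x-\mu|+\tfrac12C_2^2W\Big).
\]
The last factor is at most $1$ when $r(\pi)$ is small. By \eqref{eq:pyth}, $K(\tilde x,\mu)\le r(\pi)$. \qed

\section{Proof of Theorem \ref{thm:size}}

If $\delta>0$, the lower bound is \eqref{eq:Klower} with $Z\ge1$. If $\delta=0$, it is trivial. For the upper bound we give three families of instances $\lambda$ whose answer differs from $I^*(\mu)=f_1$.

First, fix an arm $i$ and give all other arms fixed infeasible means. Let $\lambda_i$ approach, from outside $F$, a boundary point nearest to $\mu_i$. Then $\lambda\in\Theta_0$ and $\alpha_i^*(\lambda)\to1$, so $2\Lambda(\mu)\le v_i(\mu)^2$. We may now assume that all $v_i(\mu)$ are nonzero.

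Second, for $s<q$, keep arm $f_s$ unchanged and raise the objective mean of $f_{s+1}$ to $y_s+\epsilon$. Give all other arms fixed infeasible means. Then $\lambda\in\Theta_{f_{s+1}}$. By Lemma \ref{lem:alloc}(i), $\nu_{f_s}\to\infty$ as $\epsilon\downarrow0$, while the $\nu_i$ of the infeasible arms stay bounded. The weights of the infeasible arms therefore vanish, and $2\Lambda(\mu)\le R^2(y_s-y_{s+1})^2/\bar\sigma^2$. Together with the first family, $2\Lambda(\mu)\le R^2\delta^2$. We may now assume $\delta>0$.

Third, for $s\le q$, increase $\mu_{i1}$ by $M\sigma_{i1}$ for $i\in\{f_1,\dots,f_s\}$ and keep all other means. For large $M$, the answer is $f_{s+1}$ if $s<q$ and $0$ if $s=q$. The changed arms have $\|\lambda_i-\mu_i\|_i=M$ and $v_i(\lambda)=M-O(1)$. Lemma \ref{lem:alloc}(i) gives $Z\le s+o(1)$ and $T\ge H_s$. Letting $M\to\infty$ in $2K(\lambda,\mu)=Z/T$ gives $2\Lambda(\mu)\le s/H_s$. \qed

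\section{Proof of Theorem \ref{thm:front}}

\emph{Sufficiency.} The convex function $\alpha\mapsto\sum_i\max(\kappa,\rho\alpha_i)$ is maximized over $\Omega$ at a vertex, where it equals $\max(\rho,\kappa)+(k-1)\kappa\le1$. Define $w(\lambda)$ by giving arm $i$ the weight $\max(\kappa,\rho\alpha_i^*(\lambda))$ and dividing the remainder equally. This rule is continuous on $\Theta$, and $w\ge\rho\alpha^*$. By Theorem \ref{thm:basic}, $\lim_nL_n/n\ge\rho\Gamma^*(\mu)$ almost surely.

If $\kappa=0$, replace $\bot$ by any answer. If $\kappa>0$, \eqref{eq:count} shows that every arm has at least $n'=\lfloor\kappa(n-u_n)\rfloor$ samples. Once $n'\ge1$, output $I^*(\bar X)$, where $\bar X$ holds the means of the first $n'$ samples of each arm. An error implies
\[
D(n'\mathbf 1;\bar X,\mu)\ge n'\Gamma(\mathbf 1,\mu)\ge n'\Gamma^*(\mu).
\]
Twice the left side is chi-square with $kd$ degrees of freedom. So the PFS exponent is at least $\kappa\Gamma^*(\mu)$.

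\emph{Necessity.} For small $\epsilon>0$, define $\lambda\in\Theta_0$ by
\[
\lambda_{i0}=-i,\qquad\lambda_{i1}=\gamma_1+\sigma_{i1}\epsilon^{2i},\qquad\lambda_{ij}=\gamma_j-\sigma_{ij}\quad(j\ge2).
\]
Obtain $\mu^{(i)}\in\Theta_i$ by changing $\lambda_{i1}$ to $\gamma_1-\sigma_{i1}\epsilon^{2i-1}$. Evaluate \eqref{eq:Gamma} at $\mu^{(i)}$ with weight $1-\epsilon$ on arm $i$ and $\epsilon/(k-1)$ on every other arm. The terms $F_j$ are at least a constant times $\epsilon^{4i-3}$ for $j<i$, and at least a constant times $\epsilon$ for $j>i$. Hence, for small $\epsilon$,
\[
2\Gamma^*(\mu^{(i)})\ge(1-\epsilon)\epsilon^{4i-2},\qquad\text{while}\qquad2D(N_n;\lambda,\mu^{(i)})=N_{n,i}(1+\epsilon)^2\epsilon^{4i-2}.
\]
Under $\lambda$ the output is $0$ with probability tending to one, and this is a false selection under $\mu^{(i)}$. We must therefore have
\[
N_{n,i}/n\ge\kappa(1-\epsilon)/(1+\epsilon)^2-o_{\PP}(1)\qquad\text{under }\lambda,
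\]
since otherwise Lemma \ref{lem:com}, applied along a subsequence, would contradict the PFS guarantee at $\mu^{(i)}$. Also $2\Gamma(N_n/n,\lambda)\le\epsilon^{4k}N_{n,k}/n$ and $2\Gamma^*(\lambda)=(\sum_i\epsilon^{-4i})^{-1}\ge(1-\epsilon^4)\epsilon^{4k}$. By Lemma \ref{lem:post}, $N_{n,k}/n\ge\rho(1-\epsilon^4)-o_{\PP}(1)$ under $\lambda$. Sum over the arms, using the larger bound for arm $k$, and let $\epsilon\downarrow0$. \qed

\section{Proofs of the Propositions}\label{app:ex}

\subsection{Proof of Proposition \ref{prop:ts}}

In each round, BFAI-TS draws $\theta$ from the posterior and, with probability $\beta$, pulls the best feasible arm of $\theta$ if there is one. Fix a feasible arm $b\ne I^*(\mu)$. Consider the event that:
\begin{itemize}
\item the initial objective sample mean of each arm $i\ne b$ is at most $-n^{1/4}$;
\item every running mean of arm $b$ is at least $\mu_{b0}-1$ in the objective and at most $(\mu_{bj}+\gamma_j)/2$ in each constraint $j$.
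\end{itemize}
The first condition has probability $e^{-O(\sqrt n)}$. The second is independent of the first and has a fixed positive probability, because a random walk with positive drift stays positive forever with positive probability.

On this event, suppose that only arm $b$ has been pulled since the initialization and that it has $l$ samples. For large $n$, the posterior probability that $\theta_b\in F$ and $\theta_{b0}>\mu_{b0}-2>\max_{i\ne b}\theta_{i0}$ is at least $\Phi(c\sqrt l)^d\,\Phi(cn^{1/4})^{k-1}$, for a constant $c>0$. The product of these numbers over $l\le n$ is bounded away from zero. So, with conditional probability at least a constant times $\beta^n$, only arm $b$ is pulled until round $n$. For large $n$ we then have $P_{n,b}>1/2$ and $\hat\mu_n\in\Theta_b$, and both selection rules err. \qed

\subsection{Proof of Proposition \ref{prop:forced}}

Here $I^*(\mu)=1$, $I^*(\mu')=2$ and $R=1$. For $\lambda\in\Theta$, write $\alpha=\alpha^*(\lambda)$, $\ell^2=2\Gamma^*(\lambda)$ with $\ell>0$, and $v_i=\lambda_{i1}$. We use Lemma \ref{lem:alloc} and the inequality $\ell^2+(\ell-z)^2\ge z^2/2$.

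\emph{Step 1: $2\Lambda(\mu')\ge1$.} Let $\lambda\in\Theta_1$. If $v_2>0$, then $2K(\lambda,\mu')\ge2\alpha_1+\alpha_2\ge1$. If $v_2\le0$, then $\alpha_1\ge1/2$ and $2K(\lambda,\mu')\ge2\alpha_1\ge1$. For $\lambda\in\Theta_0$ we have $\sqrt{\alpha_i}v_i=\ell$, so
\[
2K(\lambda,\mu')\ge(\ell-\sqrt{2\alpha_1})^2+(\ell+\sqrt{\alpha_2})^2\ge\alpha_1+\alpha_2=1.
\]

\emph{Step 2: $2\Lambda(\mu)\ge1/2$.} For $\lambda\in\Theta_0$, $2K(\lambda,\mu)\ge\alpha_1/2+\alpha_2\ge1/2$. Let $\lambda\in\Theta_2$ and $\Delta=(\lambda_{20}-\lambda_{10})^+$, so that $\ell^2=\alpha_1\alpha_2\Delta^2+\alpha_1(v_1^+)^2$. Let $A$ be the contribution to $2K(\lambda,\mu)$ of the three coordinates other than $\lambda_{21}$. If $\Delta>0$, the two objective coordinates contribute at least $\alpha_1\alpha_2(2+\Delta)^2$. Hence:
\begin{itemize}
\item if $v_1\le0$, then $\Delta>0$ and $\alpha_2\ge1/2$, so $A\ge\ell^2+2\alpha_1$;
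\item if $v_1>0$, then $A\ge\ell^2+\alpha_1/2+4\alpha_1\alpha_2\mathbf 1\{\Delta>0\}$.
\end{itemize}
If $\sqrt{\alpha_2}|v_2|=\ell$, the fourth coordinate contributes $(\ell-\sqrt{\alpha_2})^2$, and the total is at least $\alpha_1/2+\alpha_2/2$. Otherwise Lemma \ref{lem:alloc}(ii) gives $\alpha_1\ge1/2$ and $\Delta>0$, and then $A\ge1/2$ in both cases.

\emph{Step 3: change of measure.} Let $\lambda=((2,M),(0,-z))$ with $z=9/19$ and $M$ large. Then $\alpha_1^*(\lambda)<z^2/M^2$. Let $\mathbb Q$ use $\lambda$ in the first $\lceil0.9n\rceil$ rounds and $\mu$ afterwards. These first rounds have the same law as under $\PP_\lambda$. By rate-optimality, with probability tending to one they contain at most $nz^2/M^2$ pulls of arm 1. On that event, the quantity $2\mathcal D_n/n$ of Lemma \ref{lem:com} is at most
\[
z^2+0.9(1-z)^2+O(1/M)+o(1)=\tfrac9{19}+O(1/M)+o(1)
\]
relative to $\mu$. Relative to $\mu'$, the last rounds add at most $0.1\cdot(3/\sqrt2)^2=0.45<9/19$ to this bound.

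For each $n$, one of the events $\{\hat I_n\ne1\}$ and $\{\hat I_n\ne2\}$ has $\mathbb Q$-probability at least $1/2$. For a forced algorithm these are false selections under $\mu$ and $\mu'$, respectively. Apply Lemma \ref{lem:com} and let $M\to\infty$. The lower PFS exponent is at most $9/38\le\frac{18}{19}\Lambda(\mu)$ at $\mu$, or at most $9/19\le\frac{18}{19}\Lambda(\mu')$ at $\mu'$. \qed

\end{document}
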